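# The Slack Needed for Near-Optimal Fair Range Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair range clustering we choose $k$ centers of minimum $\ell_p$-cost, taking between $\alpha_i$ and $\beta_i$ of them from the $i$-th of $\ell$ disjoint groups. Hotegni, Mahabadi and Vakilian gave a constant factor approximation for every $p\in[1,\infty)$. We determine how close to $1$ this factor can be brought in low dimension, where unconstrained clustering has approximation schemes.

Allow the algorithm to miss each range by an additive *slack* $c$. We show that in $\mathbb R^\delta$, for $\delta\ge2$, a ratio of $1+\Omega(\delta/(\delta+\log(c+1)))$ is NP-hard. Thus there is no approximation scheme even in the plane, and ratio $1+\varepsilon$ requires slack exponential in $1/\varepsilon$. We match this bound with a polynomial time $(1+\varepsilon)$-approximation in doubling dimension $\delta$ that opens exactly $k$ centers and has slack $2^{O(\delta/\varepsilon+\delta\log\delta)}$, independent of $n$, $k$ and $\ell$. For large $c$, the optimal ratio is therefore $1+\Theta(\delta/\log c)$.

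## 1 Introduction

When cluster centers serve as a summary of a data set, each demographic group should be suitably represented among them. Kleindessner et al. (2019) prescribed the exact number of centers from each group. Hotegni et al. (2023) observed that replacing these numbers by intervals can greatly reduce the optimal cost, and gave a constant factor approximation for the resulting problem under every $\ell_p$-objective.

Their motivation is that a small deviation from a target count is usually acceptable. This suggests a computational question: how large a deviation must we accept in order to find a nearly optimal clustering? The natural setting is bounded dimension. There, unconstrained clustering has approximation schemes (Arora et al., 1998; Friggstad et al., 2019; Cohen-Addad et al., 2021), so any remaining hardness is due to fairness.

An instance consists of an $n$-point metric space $(P,d)$ in which points may coincide, demands $w:P\to\mathbb Z_{\ge0}$, facilities $F=F_1\uplus\dots\uplus F_\ell\subseteq P$, and integers $k\ge1$ and $\alpha_i\le\beta_i$. The clustering version has $F=P$ and $w\equiv1$. Let
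$$\operatorname{cost}(C)=\sum_{v\in P}w(v)\,d(v,C)^p .$$
A set $C\subseteq F$ is **$c$-fair** if $|C|=k$ and $\alpha_i-c\le|C\cap F_i|\le\beta_i+c$ for all $i$. A $0$-fair set is called *fair*. We assume that one exists and write $\mathrm{OPT}$ for the minimum cost of a fair set. The *ratio* of $C$ is $(\operatorname{cost}(C)/\mathrm{OPT})^{1/p}$.

**Our contributions.** Our first result shows that slack improves the achievable ratio only logarithmically.

**Theorem 1.1.** *There is an absolute constant $\gamma>0$ with the following property. For all fixed $p\in[1,\infty)$ and integers $\delta\ge2$ and $c\ge0$, it is NP-hard to find, for instances in Euclidean $\mathbb R^\delta$, a $c$-fair set of ratio at most*
$$1+\frac{\gamma\,\delta}{\delta+\log(c+1)} .$$
*This holds for the clustering version with $\alpha_i=\beta_i$, even if the output may have any size and need only satisfy $|C\cap F_i|\le\beta_i+c$.*

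Our second result shows that this bound has the right order.

**Theorem 1.2.** *Fix $p\in[1,\infty)$. For all $\delta\ge2$ and $\varepsilon\in(0,1)$ there are $c=2^{O(\delta/\varepsilon+\delta\log\delta)}$ and a deterministic algorithm that, in metrics of doubling dimension $\delta$, finds a $c$-fair set of ratio at most $1+\varepsilon$. Its running time is $n^{O(c)}$ times a polynomial in the input length.*

Hidden constants depend only on $p$. Subsets of $\mathbb R^\delta$ have doubling dimension $O(\delta)$, so the two theorems give the following.

**Corollary 1.3.** *Suppose $\mathrm P\ne\mathrm{NP}$, $\delta\ge2$, and $\log c$ is at least a sufficiently large constant times $\delta\log\delta$. The best ratio achievable in polynomial time with slack $c$ is $1+\Theta(\delta/\log c)$, both in $\mathbb R^\delta$ and in doubling dimension $\delta$.*

The lower bound (Section 2) uses a self-similar tree of depth $h$ whose levels contribute equally to the cost. The choice made at its root determines the choices at $2^{\Omega(\delta h)}$ leaves. Overriding it at a constant fraction of the leaves raises the cost by a $1/h$ fraction, up to constants.

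The algorithm (Sections 3 and 4) mirrors this construction. It cuts the instance once every $h$ distance scales, at a relative loss of $O(1/h)$. It then rounds the resulting pieces, each of which opens a bounded number of centers.

**Other related work.** Fair range clustering reduces to clustering under a matroid constraint (Hotegni et al., 2023, Remark 1.2). For $p=1$ in general metrics, this gives ratio $7.081$ in polynomial time (Krishnaswamy et al., 2018) and $1+2/e+\varepsilon$ in time FPT in $k$ (Inamdar, 2026). Zhang et al. (2024) gave Euclidean approximation schemes for $p\in\{1,2\}$ that are FPT in $k$ and $\ell$. Theorem 1.1 rules out a polynomial time version of their result even in the plane.

Earlier lower bounds concern general metrics, intersecting groups (Gadekar and Thejaswi, 2025), or $p=\infty$ (Chen et al., 2016; Lee et al., 2021; Thejaswi, 2026). For finite $p$, disjoint groups and fixed dimension, we know of no earlier hardness of approximation. We also know of no earlier polynomial time scheme with constant slack for an unbounded number of groups.

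The construction closest to ours is that of Lee et al. (2021) for Euclidean matroid supplier. They place clients between consecutive facilities on a cycle and use a tight budget to force the open facilities to alternate. We borrow this mechanism. For a sum objective, however, a cycle long enough to withstand slack $c$ can be broken at relative cost $O(1/c)$. Our trees raise this cost to $\Omega(1/\log c)$.

## 2 Description of the Hard Instances

We reduce from the gap version of vertex cover in Theorem A.1. Let $G$ have $N$ vertices and maximum degree at most $4$. Either $G$ has a vertex cover of size $k_0\le N$, or all its vertex covers have size at least $k_0+\eta N$. We may assume that $N$ is large in terms of $p,\delta,c$.

### 2.1 Constructing the gadget

Let $\delta'$ be the largest perfect square not exceeding $\delta-1$, so $\delta'\ge\delta/8$. By Hoeffding's inequality, a Hamming ball of radius $\delta'/4$ contains at most an $e^{-\delta'/8}$ fraction of $\{\pm1\}^{\delta'}$. Choose a code greedily and scale it by $1/\sqrt{\delta'}$. This gives a set $V\subset\mathbb R^{\delta-1}$ of $q\ge\max\{2,e^{\delta/64}\}$ rational unit vectors with pairwise distances at least $1$.

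Let $h$ be the smallest odd integer with $q^h\ge8(c+1)$, and let $\Lambda=\lfloor q^h/4\rfloor$. Then, with an absolute hidden constant,
$$\Lambda\ge2c,\qquad \Lambda\ge q^h/8,\qquad h=O\big(1+\log(c+1)/\delta\big).\tag{1}$$

The gadget is a complete $q$-ary tree of depth $h$. Its nodes of depth $i$ are the words $(v_0,\dots,v_{i-1})\in V^i$, and such a node is placed at
$$\sum_{j<i}4^{-j}(v_j,1)\in\mathbb R^\delta .$$
For $0\le i<h$, an edge of *level* $i$ joins depths $i$ and $i+1$. Its midpoint is at distance $r_i=4^{-i}/\sqrt2$ from both ends. Put $\rho=\sqrt{9/8}$.

**Lemma 2.1.** *The midpoint of a level-$i$ edge is at distance at least $\rho r_i=\frac34 4^{-i}$ from every node other than its two ends.*

*Proof.* For nodes whose depth is neither $i$ nor $i+1$, the last coordinates differ by at least $(\frac12+\frac14)4^{-i}$.

Next consider a node of depth $i$ or $i+1$ whose word first differs from that of the edge's parent end at a position $j<i$. In the first $\delta-1$ coordinates, its distance from the midpoint is at least $4^{-j}-2\sum_{l>j}4^{-l}=4^{-j}/3\ge\frac43 4^{-i}$.

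The remaining nodes are siblings of the child end. Let $v$ and $v'$ be the last letters of the child and of its sibling. Since $\langle v,v'\rangle\le\frac12$, the squared distance is $16^{-i}(\|v'-v/2\|^2+\frac14)\ge16^{-i}$. ∎

### 2.2 The reduction

Take one translate of the gadget for each vertex of $G$, with roots at least $10$ apart. Each gadget lies within distance $2$ of its root. The set $P=F$ contains every node once, and it contains the midpoint of each level-$i$ edge
$$w_i=\big\lceil K/(q^{i+1}r_i^p)\big\rceil$$
times, where $K$ is a large constant depending on $p,\delta,c$. Thus $K\le q^{i+1}w_ir_i^p\le K+q^h$. The groups and their quotas (both the lower and the upper bound) are as follows.

- For each $i<h$, the nodes of depth $i$ in all gadgets form a group. Its quota is $k_0q^i$ if $i$ is even and $(N-k_0)q^i$ if $i$ is odd.
- Each edge $ab$ of $G$ has a group of $\Lambda$ leaves from gadget $a$ and $\Lambda$ leaves from gadget $b$, with quota $\Lambda$. These groups can be chosen disjoint because $4\Lambda\le q^h$.
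- The remaining leaves form a group whose quota equals its size.
- All midpoints form a group with quota $0$.

Let $k$ be the sum of the quotas. The instance is feasible, and its number of points is linear in $N$.

**Lemma 2.2.** *If $G$ has a vertex cover of size $k_0$, then $\mathrm{OPT}\le N\big(hK+(h+2^{p+1})q^h\big)$.*

*Proof.* Open the nodes of even depth in the gadgets of the cover, and the nodes of odd depth in the other gadgets. This meets the quotas of the depth groups. Since $h$ is odd, leaves are open only outside the cover, so each edge group has at most $\Lambda$ open leaves. Open further leaves until all quotas are met.

Every tree edge has an open end, so the midpoints of a gadget cost at most $h(K+q^h)$. Each of its at most $2q^h$ nodes is within distance $2$ of a center. ∎

**Lemma 2.3.** *Suppose every vertex cover of $G$ has size at least $k_0+\eta N$. If $C$ exceeds no quota by more than $c$, then $\operatorname{cost}(C)\ge\rho^{p\eta/(34h)}NhK$.*

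*Proof.* Let $x_i$ be the fraction of all level-$i$ edges with neither end in $C$, and let $a_i$ be the fraction of all depth-$i$ nodes in $C$. For $i\le h-2$, the quotas give $a_i+a_{i+1}\le1+2c/N$. The fraction of level-$i$ edges with both ends in $C$ is therefore
$$x_i+a_i+a_{i+1}-1\le x_i+2c/N .$$

Call a leaf *bad* if neither it nor its root is in $C$, and consider the path from the root to a bad leaf. Suppose each of its first $h-1$ edges has exactly one end in $C$. As $h-1$ is even, the last edge then has neither end in $C$. By a union bound over the path to a random leaf, the fraction of bad leaves is at most $2\sum_ix_i+2hc/N$.

On the other hand, $C$ contains at most $k_0+c$ roots. Hence at least $\eta N-c$ edges of $G$ have neither of their two roots in $C$. The group of such an edge has at least $\Lambda-c\ge q^h/16$ leaves outside $C$, by (1), and all of them are bad. So the fraction of bad leaves is at least $(\eta-c/N)/16$. For large $N$ we conclude that
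$$\bar x:=\frac1h\sum_ix_i\ge\frac{\eta}{33h}.$$

At most $c$ gadgets contain a center at a midpoint. In the other gadgets, Lemma 2.1 shows that a level-$i$ midpoint is at distance at least $r_i$ from $C$, and at least $\rho r_i$ if its edge has no end in $C$. Thus
$$\operatorname{cost}(C)\ge NhK\big(1-\bar x+\rho^p\bar x-\rho^pc/N\big)\ge NhK\big(\rho^{p\bar x}-\rho^pc/N\big),$$
by the weighted AM–GM inequality. The claim follows for large $N$. ∎

*Proof of Theorem 1.1.* For large $K$, the bound of Lemma 2.2 is within a factor arbitrarily close to $1$ of $NhK$. By Lemma 2.3, an algorithm with ratio $\rho^{\eta/(35h)}$ would then distinguish the two cases. Finally, $\rho^{\eta/(35h)}\ge1+\eta\ln\rho/(35h)$, and (1) bounds $h$. ∎

## 3 Description of the Matching Algorithm

Fix an integer $h\ge7$, eventually $h=\Theta(1/\varepsilon)$, and put
$$H=2^h,\qquad L=\lceil K_0\,\delta hH^p\rceil,\qquad m=\lceil(3000LH)^\delta\rceil=2^{O(\delta h+\delta\log\delta)},$$
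where $K_0$ is a large absolute constant. We write $B(v,r)$ for a closed ball, set $d(v,\emptyset)=\infty$, and treat $p$-th powers of distances as given numbers. We may assume that some distance is positive.

### 3.1 A lifted relaxation

We strengthen the standard LP in the manner of Sherali and Adams (1990). Call a map $\varphi:Z\to F$ *consistent* if $d(z,\varphi(z))\le d(z,\varphi(z'))$ for all $z,z'\in Z$. The LP has a variable $y_u\in[0,1]$ for each $u\in F$. For each $Z\subseteq P$ with $|Z|\le m+1$, it also has a probability distribution $\mu_Z$ on consistent maps $Z\to F$. Writing $y(S)=\sum_{u\in S\cap F}y_u$, the constraints are:

- **(L1)** $y(F)=k$, and $\alpha_i\le y(F_i)\le\beta_i$ for all $i$.
- **(L2)** If $Z'\subseteq Z$, then $\mu_{Z'}$ is the marginal of $\mu_Z$.
- **(L3)** $\Pr_{\varphi\sim\mu_Z}[u\in\varphi(Z)]\le y_u$ for all $Z$ and $u$.

Let $t_v=d(v,\varphi(v))$. By (L2), its distribution is the same for every $Z\ni v$. Put $R(v)=(\mathbb E\,t_v^p)^{1/p}$. We minimize the linear objective $\sum_vw(v)R(v)^p$.

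The LP has size $n^{O(m)}$. Its value is at most $\mathrm{OPT}$, since each point can be mapped to a fixed nearest center of an optimal fair set. Fix an optimal solution. Markov's inequality and (L3) give
$$y(B(v,2R(v)))\ge\tfrac12\qquad\text{for all }v\in P.\tag{2}$$

### 3.2 Partitioning the points

Let $\Delta_*$ be the smallest positive distance divided by $1000$. For a shift $s\in\{0,\dots,h-1\}$, define scales $\Delta_b=2^{bh-s}\Delta_*$ for $b=0,1,\dots$, stopping once $\Delta_b$ exceeds the diameter. We will average over $s$, as in Hochbaum and Maass (1985).

**Cells.** We use a hierarchy of nets (cf. Talwar, 2004), built in the order of Charikar et al. (2002). To form $N_b$, scan $P$ by nondecreasing $R$ and keep each point that is more than $\Delta_b$ away from all points kept so far. Let $\pi_b(v)$ be the point of $N_b$ nearest to $\pi_{b-1}(v)$, where $\pi_{-1}(v)=v$. All ties are broken by a fixed order.

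The fibers of $\pi_b$ are the *$b$-cells*. Every $b$-cell is a union of $(b-1)$-cells, and $d(v,\pi_b(v))\le\sum_{i\le b}\Delta_i\le2\Delta_b$. Moreover,
$$z\in N_b\text{ and }d(v,z)\le\Delta_b/4\quad\Longrightarrow\quad\pi_b(v)=z,\tag{3}$$
because $\pi_{b-1}(v)$ is then less than $\Delta_b/2$ away from $z$.

**Lemma 3.1.** *If $R(v)\le\Delta_b/100$ and $y(B(v,2\Delta_b))<1$, then $d(v,\pi_b(v))\le4R(v)$, and $B(v,\Delta_b/5)$ lies in one $b$-cell.*

*Proof.* Some $z\in N_b$ has $d(v,z)\le\Delta_b$ and $R(z)\le R(v)$. The balls of radius $2R(v)$ around $v$ and $z$ both lie in $B(v,2\Delta_b)$, and each has $y$-mass at least $\frac12$ by (2). They must therefore intersect, so $d(v,z)\le4R(v)\le\Delta_b/25$. Now apply (3). ∎

**Bands.** Call $v$ *$b$-dense* if $y(B(v,3\Delta_b))\ge1$. Let $A_b$ be a maximal set of $b$-dense points with pairwise distances greater than $100\Delta_b$. Its members are the *anchors*. Define
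$$X_b=\{v:\ d(\pi_b(v),A_b)\le102\Delta_b\},\qquad X_{-1}=\emptyset .$$
For $v\in X_b$, let $a_b(v)$ be the point of $A_b$ nearest to $\pi_b(v)$. Then:

- **(X1)** $X_b$ is a union of $b$-cells and contains all $b$-dense points.
- **(X2)** $d(v,a_b(v))\le104\Delta_b$ for all $v\in X_b$.
- **(X3)** If $a\in A_b$ and $v\in B(a,10\Delta_b)$, then $v\in X_b$ and $a_b(v)=a$.

By (X2) and $107\Delta_{b-1}\le3\Delta_b$, every point of $X_{b-1}$ is $b$-dense. Hence $X_{b-1}\subseteq X_b$. At the last scale every point is dense, so the *bands* $Y_b=X_b\setminus X_{b-1}$ partition $P$.

**Pieces.** Band $0$ is the disjoint union of the balls $B(a,0)$ with $a\in A_0$, each of $y$-mass at least $1$. These balls are its *pieces*. For $b\ge1$, we partition $A_b$ into clusters, and a piece is the set of $v\in Y_b$ for which $a_b(v)$ lies in a given cluster. Such a piece is a union of $(b-1)$-cells.

An anchor in $A_b$ is *split* if some anchor of $A_b$ within distance $210\Delta_b$ of it lies in another cluster. A point $v\in Y_b$ with $b\ge1$ is split if $a_b(v)$ is. For a piece $Q\subseteq Y_b$ with $b\ge1$, put $Z_Q=\pi_{b-1}(Q)$. The next lemma is a standard ball-growing argument (Awerbuch, 1985; cf. Gupta et al., 2003).

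**Lemma 3.2.** *The clusters can be chosen so that $|Z_Q|\le m$ for all $Q$ and*
$$\sum_{v\text{ split}}w(v)R(v)^p\le\frac{\mathrm{OPT}}{hH^p}.$$

*Proof.* Fix $b\ge1$, and give $a\in A_b$ the weight $\sum_{v\in Y_b:\,a_b(v)=a}w(v)R(v)^p$. Let $\omega(a,j)$ be the weight of the anchors not yet clustered in $B(a,210j\Delta_b)$.

Choose an unclustered anchor $a$ maximizing $\omega(a,L)$. By Fact A.2, $\omega(a,3L)\le2^{O(\delta)}\omega(a,L)$. So some $j\in\{L,L+2,\dots,3L-2\}$ satisfies $\omega(a,j+2)\le2^{O(\delta/L)}\omega(a,j)$. Make the unclustered anchors in $B(a,210(j+1)\Delta_b)$ a cluster, and repeat.

Whenever a step separates two anchors at distance at most $210\Delta_b$, both are counted in $\omega(a,j+2)-\omega(a,j)$. This difference is at most $O(\delta/L)$ times the weight of the new cluster. Summing over clusters and bands proves the inequality, for large $K_0$.

Finally, $Z_Q\subseteq N_{b-1}$ lies in a ball of radius $(630L+105)\Delta_b$, so $|Z_Q|\le m$ by Fact A.2. ∎

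### 3.3 Constructing a distribution for each piece

We define a random set $T_Q\subseteq Q\cap F$ for every piece $Q$. In band $0$, it consists of one facility $u\in Q$, chosen with probability $y_u/y(Q)$.

For $Q\subseteq Y_b$ with $b\ge1$, draw $\varphi\sim\mu_{Z_Q}$ and start with $T=\varphi(Z_Q)\cap Q$. This set may leave large regions empty, so we repair it. Call $a\in A_b$ *fresh* if $B(a,10\Delta_b)$ is disjoint from $X_{b-1}$. By (X3), that ball then lies in a single piece. For each fresh $a\in Q$, define:

- $U=F\cap B(a,3\Delta_b)$, $J=|T\cap U|$ and $\sigma=\mathbb E\max\{J-1,0\}$;
- $E_a$, the event that $T\cap B(a,10\Delta_b)=\emptyset$, and $e_a=\Pr[E_a]$;
- $\theta=\min\{1,e_a/\sigma\}$, with $\theta=1$ if $\sigma=0$.

If $e_a>0$, perform the following two steps with independent coins.

- **Thinning.** If $J\ge2$, then with probability $\theta$ delete all but the first element of $T\cap U$. Let $y'_u\le y_u$ be the unconditional probability that $u\in U$ is present afterwards.
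- **Filling.** If $E_a$ holds, add one $u\in U$, chosen with probability proportional to $y_u-y'_u$.

Repairs at different anchors take place in disjoint balls. The resulting set is $T_Q$.

**Lemma 3.3.** *The repairs are well defined, $|T_Q|\le2m$, and $\Pr[u\in T_Q]\le y_u$ for all $u$. Thinning at $a$ deletes something with probability at most $e_a$.*

*Proof.* Band $0$ is immediate. In the other bands, the unused mass after thinning is
$$\sum_{u\in U}(y_u-y'_u)=y(U)-\mathbb EJ+\theta\sigma .$$
If $\theta<1$, this is at least $\theta\sigma=e_a$ by (L3). If $\theta=1$, it equals $y(U)-\Pr[J\ge1]\ge\Pr[J=0]\ge e_a$, because $a$ is $b$-dense. Filling is thus well defined and adds $u$ with probability at most $y_u-y'_u$.

A deletion has probability $\theta\Pr[J\ge2]\le\theta\sigma\le e_a$. Distinct fresh anchors in $Q$ have distinct images in $Z_Q$, so at most $m$ facilities are added. ∎

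A *selection* is a set $C$ such that $C\cap Q$ lies in the support of $T_Q$ for every piece $Q$. For $v\in Y_b$ with $b\ge1$, define
$$g_v(T)=\min\big\{d(v,T),\ d(v,X_{b-1})+120\Delta_{b-1},\ 120\Delta_b\big\},$$
and put $g_v=0$ in band $0$. The next lemma lets us bound the cost of each piece separately.

**Lemma 3.4.** *For every selection $C$, piece $Q$ and point $v\in Q$, we have $d(v,C)\le g_v(C\cap Q)$.*

*Proof.* Points of $X_0$ are at distance $0$ from $C$. It suffices to show by induction that $d(v,C)\le120\Delta_b$ for all $v\in X_b$. Let $b\ge1$ and $a=a_b(v)$. If $a$ is fresh, the repair ensures $d(a,C)\le10\Delta_b$. Otherwise, $d(a,C)\le10\Delta_b+120\Delta_{b-1}\le11\Delta_b$. Now use (X2). ∎

**Lemma 3.5.** *For some shift $s$,*
$$\sum_Q\sum_{v\in Q}w(v)\,\mathbb E\,g_v(T_Q)^p\le(1+O(1/h))\,\mathrm{OPT}.$$

*Proof.* Fix $s$ and a point $v$ in a piece $Q\subseteq Y_b$. Write $R=R(v)$, $t=t_v$, $\tau=t+R$ and $g=g_v(T_Q)$. Note that $\mathbb E\tau^p\le(2R)^p$. Define
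$$\Psi=\tau^{p-1}\sum_{i:\,\Delta_i\le100\tau}\Delta_i,\qquad\Gamma=R^{p+1}\sum_{i:\,\Delta_i\ge100R}\Delta_i^{-1}.$$
We claim that
$$\mathbb Eg^p\le R^p+O\big(\mathbb E\Psi+\Gamma+H^pR^p\cdot\mathbf 1[v\text{ is split}]\big).\tag{4}$$

This is trivial for $b=0$, so let $b\ge1$. By (L2), we may generate $T_Q$ by drawing $\varphi$ from $\mu_{Z_Q\cup\{v\}}$ and restricting it to $Z_Q$. Put $z=\pi_{b-1}(v)$ and $u=\varphi(z)$. Consistency gives
$$d(v,u)\le t+2d(v,z)\le t+4\Delta_{b-1}.\tag{5}$$
We divide the outcomes into four cases.

*Case 1: $\tau\ge\Delta_b/100$.* Here $g^p\le(120\Delta_b)^p=O(\Psi)$.

In the other three cases we assume $\tau<\Delta_b/100$, so (5) gives $d(v,u)\le\Delta_b/5$. It follows that $u\in X_b$. Indeed, if $y(B(v,2\Delta_b))\ge1$, then $u$ is $b$-dense. Otherwise, Lemma 3.1 puts $u$ in the $b$-cell of $v$. In both cases (X1) applies.

*Case 2: $u$ is deleted from $T$ by thinning.* The anchor $a$ responsible is the unique point of $A_b$ within $4\Delta_b$ of $v$, so it does not depend on the outcome. It is fresh and lies in $Q$. In any outcome with $t\le\Delta_b$, (5) puts $u$ in $B(a,10\Delta_b)\subseteq Q$, and so $E_a$ fails. By Lemma 3.3, this case has probability at most $e_a\le\Pr[t>\Delta_b]$. Its contribution to $\mathbb Eg^p$ is at most $(120\Delta_b)^p\Pr[t>\Delta_b]=O(\mathbb E\Psi)$.

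*Case 3: $u$ is not deleted and $\tau\ge\Delta_{b-1}/100$.* If $v$ is split, then $g^p\le(120\Delta_b)^p=O(H^p\tau^p)$. Suppose it is not. By (X2), $a_b(u)$ is within $210\Delta_b$ of $a_b(v)$ and hence in the same cluster. So $u\in X_{b-1}$ or $u\in T_Q$. By (5), $g\le t+124\Delta_{b-1}$, which gives $g^p\le t^p+O(\Psi)$.

*Case 4: $u$ is not deleted and $\tau<\Delta_{b-1}/100$.* This case occurs only if $R<\Delta_{b-1}/100$. Since $v\notin X_{b-1}$, we have $y(B(v,3\Delta_{b-1}))<1$, so Lemma 3.1 applies at scale $b-1$. Together with (5), it gives $d(v,u)\le t+8R\le\Delta_{b-1}/5$ and puts $u$ in the $(b-1)$-cell of $v$. Hence $u\in T_Q$. If $u=\varphi(v)$, then $g\le t$.

Let $W$ be the event that $\tau<\Delta_{b-1}/100$ and $u\ne\varphi(v)$. On $W$, the image of $\varphi$ contains two facilities of $B(v,3\Delta_{b-1})$. Whenever $t\le\Delta_{b-1}$, it contains at least one. By (L3),
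$$\Pr[t\le\Delta_{b-1}]+\Pr[W]\le y(B(v,3\Delta_{b-1}))<1 .$$
Thus $\Pr[W]\le\Pr[t>\Delta_{b-1}]\le(R/\Delta_{b-1})^p$. Using $g\le t+8R$ and Hölder's inequality, the contribution of this case to $\mathbb E[g^p-t^p]$ is at most
$$O(R)\,\mathbb E[\tau^{p-1}\mathbf 1_W]\le O(R^p)\Pr[W]^{1/p}\le O(R^{p+1}/\Delta_{b-1})=O(\Gamma).$$
This proves (4).

As $(i,s)$ varies, the numbers $\Delta_i/\Delta_*$ are distinct powers of two. Also, the distribution of $\tau$ does not depend on $s$. Summing geometric series, the averages of $\mathbb E\Psi$ and $\Gamma$ over $s$ are both $O(R^p/h)$. Multiply (4) by $w(v)$, sum over $v$, apply Lemma 3.2, and average over $s$. ∎

## 4 Rounding Algorithm

Each distribution $T_Q$ can be listed explicitly by enumerating $n^{O(m)}$ outcomes. We try all $h$ shifts and keep the one that minimizes the sum in Lemma 3.5.

**Step 1. Choosing one set per piece.** We use the linear-algebraic rounding of Beck and Fiala (1981). Put $\kappa=8m$.

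**Lemma 4.1.** *We can find $C\subseteq F$ with $\operatorname{cost}(C)\le(1+O(1/h))\,\mathrm{OPT}$, $|C|\le k+\kappa$, and $\alpha_i-\kappa\le|C\cap F_i|\le\beta_i+\kappa$ for all $i$.*

*Proof.* For each $T$ in the support of $T_Q$, introduce a variable $\lambda_{Q,T}$, initially $\Pr[T_Q=T]$. Consider the objective
$$\sum_{Q,T}\lambda_{Q,T}\sum_{v\in Q}w(v)g_v(T)^p$$
and the $\ell+1$ *counters* $\sum_{Q,T}\lambda_{Q,T}|T\cap F_i|$ and $\sum_{Q,T}\lambda_{Q,T}|T|$. By Lemma 3.3, the initial value $\bar n_i$ of counter $i$ is at most $y(F_i)$, and the coefficients of each variable in the counters sum to at most $4m$.

Suppose $f>0$ variables lie strictly between $0$ and $1$. Call a counter *active* if its coefficients on these variables sum to more than $8m$. Fewer than $f/2$ counters are active, and at most $f/2$ pieces have a fractional variable. Hence some nonzero change of the fractional variables preserves all active counters and all equations $\sum_T\lambda_{Q,T}=1$. Choose its sign so that the objective does not increase, and move until another variable becomes integral. Repeat.

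We end with a selection $C$, whose cost is bounded by Lemmas 3.4 and 3.5. A counter is unchanged while it is active, and afterwards it changes by at most $8m=\kappa$ in total. So $|C\cap F_i|$ is within $\kappa$ of $\bar n_i\le\beta_i$, and $|C|\le\sum_i\bar n_i+\kappa$.

Finally, add facilities to each group that has fewer than $\alpha_i-\kappa$ centers, until it has that many. Group $i$ receives at most $y(F_i)-\bar n_i$ new centers, so the total is at most $y(F)+\kappa=k+\kappa$. ∎

**Step 2. Opening exactly $k$ centers.** We adapt an idea of Li and Svensson (2016). Either the surplus centers are cheap to close, or the current solution locates almost all centers of an optimal one.

**Lemma 4.2.** *Let $\varepsilon\le1/10$. Suppose $C$ satisfies the cardinality bounds of Lemma 4.1 and $\operatorname{cost}(C)\le(1+\varepsilon)\mathrm{OPT}$. Then $n^{O(\kappa/\varepsilon^{p+1})}$ minimum cost flow computations suffice to find a $2\kappa$-fair set of cost at most $(1+O(\varepsilon))\mathrm{OPT}$.*

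*Proof.* Let $C^*$ be an optimal fair set. If $|C|\le k$, add facilities from groups with fewer than $\beta_i$ centers until there are $k$. This is possible because, while $|C|<k$, some group has fewer centers in $C$ than in $C^*$.

Otherwise, repeatedly close the center whose removal raises the cost least, until $k$ remain. The result is $2\kappa$-fair. If no step raises the cost by more than $\varepsilon\mathrm{OPT}/\kappa$, we are done.

If some step does, let $S$ be the set just before the first such step. Then $|S|>k$ and $\operatorname{cost}(S)\le2\,\mathrm{OPT}$, and closing any center of $S$ raises the cost by more than $\varepsilon\mathrm{OPT}/\kappa$. In particular, $D_u=d(u,S\setminus\{u\})$ is positive for all $u\in S$, and the balls $B_u=B(u,\varepsilon D_u)$ are disjoint. Call $u$ *matched* if $B_u$ contains a center of $C^*$, and in that case fix one, $o_u$.

If $u$ is unmatched and serves $v$ in $S$, then $\varepsilon D_u<d(v,S)+d(v,C^*)$. Hence
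$$d(v,S\setminus\{u\})^p\le O(\varepsilon^{-p})\big(d(v,S)^p+d(v,C^*)^p\big).$$
The individual removal costs of the unmatched centers therefore sum to $O(\varepsilon^{-p})\mathrm{OPT}$. So there are $O(\kappa/\varepsilon^{p+1})$ unmatched centers, and none if $\mathrm{OPT}=0$. Since $|S|>k$, the set $C'=C^*\setminus\{o_u:u\text{ matched}\}$ has fewer elements than there are unmatched centers.

Guess $S$ among the sets of the greedy sequence, together with its unmatched centers and $C'$. If no center is matched, then $C'=C^*$. Otherwise, let $u(v)$ be the matched center nearest to $v$. Choose $f_u\in(F\cap B_u)\setminus C'$ for each matched $u$, so that these facilities together with $C'$ form a fair set and
$$\sum_vw(v)\min\{d(v,C'),\,d(v,f_{u(v)})\}^p\tag{6}$$
is minimized. This sum is an upper bound on the cost, and it has one separate term for each $f_u$. The choice is thus a minimum cost flow from matched centers through facilities to groups, with lower and upper capacities at the groups.

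The choice $f_u=o_u$ is feasible. To bound its value, suppose the center of $C^*$ nearest to $v$ is $o_{u'}$, where $u'\ne u=u(v)$. Then $D_u,D_{u'}\le d(u,u')\le2d(v,u')$, so
$$d(v,o_u)\le(1+2\varepsilon)\,d(v,u')\le\frac{1+2\varepsilon}{1-2\varepsilon}\,d(v,o_{u'}).$$
Every other point pays its optimal cost in (6). Thus the minimum of (6) is at most $(1+O(\varepsilon))\mathrm{OPT}$. We return the cheapest $2\kappa$-fair set found by the greedy procedure or by any guess. ∎

*Proof of Theorem 1.2.* Apply Lemma 4.1 with $h=\Theta(1/\varepsilon)$, then apply Lemma 4.2, and rescale $\varepsilon$ by a constant. The slack $16m$ and the exponent $O(m/\varepsilon^{p+1})$ of the running time are both $2^{O(\delta/\varepsilon+\delta\log\delta)}$. ∎

## Conclusion

In every fixed dimension $\delta\ge2$, a polynomial time $(1+\varepsilon)$-approximation for fair range clustering requires the ranges to be widened by $2^{\Omega(1/\varepsilon)}$ as $\varepsilon\to0$, unless $\mathrm P=\mathrm{NP}$. Widening them by $2^{O(1/\varepsilon)}$ suffices. Two cases remain open: the trade-off on the line, and the exact dependence on $\delta$ when $\log c$ lies between $\delta$ and $\delta\log\delta$.

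## Appendix A: Preliminaries

**Theorem A.1** (Berman and Karpinski, 1999). *There is an absolute constant $\eta>0$ for which the following is NP-hard. Given an $N$-vertex graph of maximum degree at most $4$ and an integer $k_0\le N$, distinguish the case that it has a vertex cover of size $k_0$ from the case that all its vertex covers have size at least $k_0+\eta N$.*

A metric has *doubling dimension* $\delta$ if every ball can be covered by $2^\delta$ balls of half its radius. Iterating this definition gives the following packing bound.

**Fact A.2.** *Let $r'\ge r>0$. A set that lies in a ball of radius $r'$ and has pairwise distances greater than $r$ has at most $(4r'/r)^\delta$ points. Consequently, any subset of such a ball is covered by that many balls of radius $r$ centered in the subset.*
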